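# What an invariant density reveals about a flow: a sharp realization criterion for flows with hyperbolic equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several recent methods reconstruct the drift of $\mathrm dX=v(X)\,\mathrm dt+\sqrt{2D}\,\mathrm dW$ from its invariant density $\rho$. The drift is known not to be unique, but one may still hope to recover its qualitative dynamics. We determine how far this is possible on a compact connected oriented manifold of dimension at least two, with inward drift and reflection if there is a boundary. Suppose that $q=\Delta\rho/\rho$ has finitely many critical points. We prove that a flow with hyperbolic equilibria is smoothly conjugate to a drift with invariant density exactly $\rho$ whenever, for each of its ergodic measures, the sum of the Lyapunov exponents lies strictly between $D\min q$ and $D\max q$. The corresponding non-strict inequalities are necessary. Hence, if $q$ changes sign, every phase portrait with hyperbolic equilibria occurs with the density $\rho$, at every noise level. As an application on $\mathbb R^3$, the classical Lorenz flow is conjugate to a drift with the standard Gaussian as its invariant density if and only if $D>41/9$. Conversely, the invariant density of the noisy Lorenz system is also that of a drift conjugate to a linear contraction.

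## 1 Introduction

Many data sets record which states a system visits, but not when. Such data describe an invariant measure, and a recent line of work fits a velocity field to it through the stationary Fokker–Planck (FP) equation [2, 3]. Chen, Das, Guo and Zhong [1] write this equation in terms of the score $\nabla\log\rho$ and select its solution of minimal energy. They assess the results mainly by comparing invariant densities. For the Lorenz-63 system, they note that a field can fit the stationary equation and still miss other physical properties. They leave open whether the cause is the optimization or the inverse problem itself.

It is classical that the drift is not unique, since any field $w$ with $\nabla\cdot(\rho w)=0$ may be added to it [4, 5, 6]. Uniqueness can be restored by assuming a gradient drift [6] or a suitable known dependency graph [7, 8], or by observing several densities [9]. Often, however, the real question is whether the system has a limit cycle, whether it is chaotic, or what its Lyapunov exponents are. These properties are invariants of smooth conjugacy, and they could survive the non-uniqueness. Zeeman [10] proposed classifying flows by their stationary densities, and invariant measures in delay coordinates do determine dynamics up to topological conjugacy [11]. The linear description of all drifts with a given density does not say which dynamics occur among them.

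In this paper we answer that question for flows with hyperbolic equilibria. Let $I(Y)$ be the interval of mean volume growth rates of a vector field $Y$, taken over its invariant measures, and let $q=\Delta\rho/\rho$. Suppose that the state space is compact, of dimension at least two, with inward drift at the boundary, and that $q$ has finitely many critical points. Then, apart from a borderline case at equilibria, $Y$ is smoothly conjugate to a drift with invariant density $\rho$ exactly when
$$I(Y)\subset(D\min q,\;D\max q).$$
Thus the whole density constrains the conjugacy class only through two numbers. The noise remains $\sqrt{2D}\,\mathrm dW$ in the observed coordinates and is not transported by the conjugacy. Nothing is assumed about the dynamics away from the equilibria. The ambiguity noticed in [1] is therefore present even with exact data and exact optimization. We know of no earlier general result that prescribes both the density and the conjugacy class.

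The proof solves a prescribed divergence problem. Its plan, to rearrange a function by a diffeomorphism and then correct the error, comes from the work of Kazdan and Warner on prescribed curvature [12]. The use of fine oscillations around a subsolution comes from convex integration [13]. Kazdan and Warner make their correction by inverting an elliptic operator. Here the operator is differentiation along an arbitrary flow, and every invariant measure obstructs its inversion. We therefore approximate along every orbit, transport the error into finitely many specially prepared flow boxes, and remove it there explicitly with the help of Moser's theorem [14].

Section 2 fixes the setting. Section 3 states the criterion and reduces it to the prescribed divergence theorem. Section 4 treats examples, and Section 5 concludes. The prescribed divergence theorem is proved in Appendix A.

## 2 Background

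### 2.1 Invariant densities and the score-based equation

Let $M$ be a compact connected oriented Riemannian manifold of dimension $d\ge2$, with interior $M^\circ$ and possibly empty boundary. The main cases are the closure of a smooth bounded domain and a torus. Smooth means $C^\infty$, and all vector fields, forms and diffeomorphisms are smooth. A vector field is *inward* if it points strictly into $M$ along $\partial M$. On a closed manifold every field is inward.

Fix $D>0$ and consider
$$\mathrm dX_t=v(X_t)\,\mathrm dt+\sqrt{2D}\,\mathrm dW_t,$$
with normal reflection at $\partial M$. A smooth positive probability density $\rho$ is invariant exactly when
$$\nabla\cdot(\rho v)=D\Delta\rho\ \text{ in }M,\qquad (D\nabla\rho-\rho v)\cdot\mathbf n=0\ \text{ on }\partial M, \tag{2.1}$$
where $\mathbf n$ is the outward normal. By the boundary condition, $v$ is inward if and only if $\partial_{\mathbf n}\rho<0$. With the score $s=\nabla\log\rho$, the first equation takes the form used in [1]:
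$$\nabla\cdot v+s\cdot v=Dq,\qquad q=|s|^2+\nabla\cdot s=\Delta\rho/\rho. \tag{2.2}$$

### 2.2 Conjugacy and volume contraction

Let $Y$ be an inward field with flow $Y^t$, and write $Yh$ for the derivative of a function $h$ along $Y$. A field $v$ is *conjugate* to $Y$ if $v=\phi_*Y$ for a diffeomorphism $\phi$ of $M$. Conjugate fields have the same phase portrait, periods, Lyapunov exponents and entropy.

For a positive volume form $\omega$, define $\operatorname{div}_\omega Y$ by $\mathcal L_Y\omega=(\operatorname{div}_\omega Y)\,\omega$. We will use the identities
$$\operatorname{div}_{e^h\omega}Y=\operatorname{div}_\omega Y+Yh,\qquad \operatorname{div}_\omega(aY)\,\omega=\mathcal L_Y(a\omega),\qquad (\operatorname{div}_\omega\phi_*Y)\circ\phi=\operatorname{div}_{\phi^*\omega}Y. \tag{2.3}$$

Define
$$I(Y)=\Big\{\int\operatorname{div}_\omega Y\,\mathrm d\nu:\ \nu\text{ is a }Y\text{-invariant probability measure on }M\Big\}.$$
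This is a nonempty compact interval. Since $\int Yh\,\mathrm d\nu=0$, it does not depend on $\omega$, and so it is a conjugacy invariant. For ergodic $\nu$, the integral is the sum of the Lyapunov exponents.

An equilibrium is *hyperbolic* if its linearization has no eigenvalue on the imaginary axis. At any equilibrium $p$, the divergence $\nabla\cdot Y(p)$ is the trace of the linearization, so it is also preserved by conjugacy.

## 3 The realization criterion

### 3.1 Problem formulation and main result

We call $Y$ *realizable* with $(\rho,D)$ if some field conjugate to $Y$ solves (2.1).

**Theorem 3.1 (Realization criterion).** Let $\rho$ be a smooth positive probability density on $M$ with $\partial_{\mathbf n}\rho<0$ on $\partial M$. Let $Y$ be an inward field whose equilibria, if any, are hyperbolic.

1. If $Y$ is realizable, then $I(Y)\subset[D\min q,\,D\max q]$.

2. Suppose that
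$$I(Y)\subset(D\min q,\;D\max q). \tag{3.1}$$
Suppose also that for each equilibrium $p$ there is $z\in M^\circ$ with $Dq(z)=\nabla\cdot Y(p)$ and $\nabla q(z)\neq0$. Then $Y$ is realizable.

3. If $q$ has finitely many critical points, then (3.1) alone is sufficient. If, in addition, no equilibrium has divergence $D\min q$ or $D\max q$, then (3.1) is necessary and sufficient.

**Remark 3.1.** Given (3.1), the second hypothesis in part 2 holds whenever no $\nabla\cdot Y(p)$ is a critical value of $Dq$. The critical values form a compact null set by Sard's theorem. Hence, for *every* $\rho$ as above, (3.1) is sufficient on an open dense set of inward fields.

The following consequence is immediate from parts 1 and 3, since $I(cY)=cI(Y)$ for $c>0$.

**Corollary 3.2 (Every phase portrait occurs).** In the setting of Theorem 3.1, suppose that $q$ changes sign and has finitely many critical points. Put
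$$D_*=\max\Big\{\frac{\min I(Y)}{\min q},\ \frac{\max I(Y)}{\max q}\Big\}.$$
Then $Y$ is realizable for every $D>D_*$ and for no $D<D_*$. For any fixed $D>0$, the field $cY$ is realizable for all sufficiently small $c>0$.

Under these hypotheses, a density with unknown noise level excludes no conjugacy class of inward fields with hyperbolic equilibria. A density with known noise level excludes none up to the unit of time. On a closed manifold $\int q\rho=0$, so $q$ changes sign unless $\rho$ is constant.

### 3.2 Reformulation as a prescribed divergence problem

With $\mu=\rho\,\mathrm dx$, equation (2.2) reads $\operatorname{div}_\mu v=Dq$. The substance of Theorem 3.1 is the following result, proved in Appendix A.

**Theorem 3.3 (Prescribed divergence).** Let $\mu$ be a volume form on $M$, let $b$ and $Y$ be inward fields, and put $f=\operatorname{div}_\mu b$. Assume that

- $I(Y)\subset(\min f,\max f)$;
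- every equilibrium $p$ of $Y$ is hyperbolic, and $f$ takes the value $\nabla\cdot Y(p)$ at some interior point where $\mathrm df\ne0$.

Then there is a field $v$ conjugate to $Y$ such that $\operatorname{div}_\mu v=f$ on $M$ and $v=b$ near $\partial M$.

*Proof of Theorem 3.1.* Suppose that $v$ solves (2.2) and that $\nu$ is $v$-invariant. Then $\int s\cdot v\,\mathrm d\nu=0$, so
$$\int\nabla\cdot v\,\mathrm d\nu=D\int q\,\mathrm d\nu. \tag{3.2}$$
This proves part 1. Part 2 is Theorem 3.3 with $\mu=\rho\,\mathrm dx$ and $b=Ds$.

For part 3, removing the finitely many critical points from $M^\circ$ leaves a connected dense set. Hence $q$ takes every value in $(\min q,\max q)$ at a regular interior point, and part 2 applies.

Finally, suppose that $v$ realizes $Y$ and (3.1) fails. Invariant measures are supported in $M^\circ$. By (3.2), one of them is carried by the interior points where $q$ attains its maximum, or by those where it attains its minimum. These sets are finite, so the measure is carried by equilibria. At such an equilibrium, (2.2) gives $\nabla\cdot v=D\max q$ or $D\min q$, which was excluded. ∎

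**Remark 3.2.** Theorem 3.3 also covers a smooth state-dependent, anisotropic diffusion matrix $\Sigma$ on a Euclidean domain or torus. One takes $b=\rho^{-1}\nabla\cdot(\Sigma\rho)$, assumed inward. The function $Dq$ is then replaced by $\rho^{-1}\nabla\cdot\nabla\cdot(\Sigma\rho)$.

### 3.3 Summary of the construction

By (2.3), we need a diffeomorphism $\phi$ with $\operatorname{div}_{\phi^*\mu}Y=f\circ\phi$. It is built in four stages.

- **Stage 1.** Find a volume form $\omega$ for which $\operatorname{div}_\omega Y$ stays strictly inside the range of $f$ and is nearly constant in $L^1$.
- **Stage 2.** Solve the equation exactly near the equilibria and on finitely many flow boxes, called *gates*, which meet every nonconstant orbit.
- **Stage 3.** Rearrange $f$ elsewhere so that the residual has a small integral along every orbit segment of duration at most one.
- **Stage 4.** Remove the residual outside the gates by changing the speed. Inside the gates, restore both the flux and the travel time along each orbit.

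## 4 Examples

**Example 4.1 (Van der Pol oscillator).** Consider $\dot x=y$, $\dot y=c(1-x^2)y-x$ with $c>0$, on a disc bounded by a transversal curve just outside the limit cycle. The origin is hyperbolic with divergence $c$, and the cycle has a Floquet exponent $\lambda<0$. These two orbits carry the only ergodic measures, so $I(Y)=[\lambda,c]$.

Identify the disc with a centered round disc of radius $R$, where $D(R^2-2)>c$. Let $\rho$ be the normalized restriction of the standard Gaussian. Then $q$ has one critical point and range $[-2,R^2-2]$. By Theorem 3.1, the oscillator is realizable with this density if and only if $D>|\lambda|/2$.

**Example 4.2 (Lorenz-63 with a Gaussian density).** Let
$$Y_L=\big(10(y-x),\ x(28-z)-y,\ xy-\tfrac83z\big).$$

*There is a diffeomorphism $\phi$ of $\mathbb R^3$ such that $v=\phi_*Y_L$ has the standard Gaussian as its invariant density if and only if $D>41/9$. In that case, given $T,\varepsilon>0$, one can arrange that the stationary path law on $[0,T]$ is within $\varepsilon$ in total variation of that of the Ornstein–Uhlenbeck process with drift $-D\mathbf x$.*

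This range includes the value $D=10$ used in [1].

*Proof.* We have $\nabla\cdot Y_L=-41/3$ and $q=|\mathbf x|^2-3$. If $v$ exists, (2.2) gives $-41/3=D(|p|^2-3)$ at each of its three equilibria $p$. At least one of them is not the origin, so $D>41/9$.

Conversely, let $D>41/9$. The eigenvalues of $Y_L$ at the origin are $-8/3$ and $(-11\pm\sqrt{1201})/2$. At the other two equilibria the characteristic polynomial is $\lambda^3+\frac{41}3\lambda^2+\frac{304}3\lambda+1440$, which has no root on the imaginary axis. Thus all equilibria are hyperbolic.

The function $V=x^2+y^2+(z-38)^2$ satisfies $-C_1V\le Y_LV\le-C_2V$ for large $V$, with $C_1,C_2>0$. Hence $Y_L$ is inward on a large ball $E=\{V\le R\}$, and its backward flow identifies the exterior of $E$ with $(0,\infty)\times\partial E$.

For $0<\eta<1$, map $E$ affinely onto the ellipsoid
$$M_\eta=\{x^2/4+(y^2+z^2)/\eta^2\le1\}.$$
Apply Theorem 3.3 on $M_\eta$ with the Gaussian volume form and $b=-D\mathbf x$. Here $f$ has one critical point and range $[-3D,D]$, so the hypotheses hold. Extend $v$ by $b$ outside $M_\eta$. The backward flow of $b$ identifies the exterior of $M_\eta$ with $(0,\infty)\times\partial M_\eta$, so the conjugacy extends along orbits to a diffeomorphism of $\mathbb R^3$. The drift $v$ has a quadratic Lyapunov function. The Gaussian solves its stationary equation and is therefore its invariant density [15].

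Drive the two stationary processes by the same initial point and the same Brownian motion. They agree until the Ornstein–Uhlenbeck process hits $M_\eta$. As $\eta\downarrow0$, the probability that this happens by time $T$ decreases to the probability of hitting a segment of the $x$-axis. That probability is zero, because the planar process $(y,z)$ almost surely avoids the origin. ∎

**Example 4.3 (The Lorenz density without chaos).** *For every $D>0$, the invariant density $\rho$ of the noisy Lorenz system on $\mathbb R^3$ is also the invariant density of a drift globally conjugate to $-c\,\mathbf x$, for some $c>0$.*

*Proof.* The Lyapunov function $V$ shows that $\rho$ exists and is smooth and positive [15]. Take $M=E$, $b=Y_L$ and $\mu=\rho\,\mathrm d\mathbf x$. Then $f=Dq$ equals $-41/3$ at the equilibria. If $f$ were constant, $\rho$ would be a positive solution of $-\Delta\rho=\frac{41}{3D}\rho$ on $E$. This is impossible once $E$ is so large that its first Dirichlet eigenvalue is below $41/(3D)$.

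Thus $f$ has a negative regular value $-3c$ in $(\min f,\max f)$. Apply Theorem 3.3 to the linear contraction of rate $c$ toward the center of $E$. Extend the resulting drift by $Y_L$, and extend the conjugacy along orbits as before. ∎

**Example 4.4 (Arbitrary entropy).** Let $\rho$ be any nonconstant smooth positive density on $\mathbb T^3$, and let $D>0$. A nowhere vanishing volume-preserving field has $I(Y)=\{0\}$, so it is realizable by Theorem 3.1(2). This includes all nonzero constant fields. It also includes, at every speed, the suspension of a Hamiltonian diffeomorphism of $\mathbb T^2$ with a horseshoe. Hence the drifts with invariant density $\rho$ attain every topological entropy in $[0,\infty)$.

## 5 Conclusion

For flows with hyperbolic equilibria, and apart from the borderline and critical values described in Theorem 3.1, an invariant density restricts the conjugacy class of the drift only by bounding its mean rates of volume contraction and expansion. Agreement of invariant densities therefore cannot by itself certify the other conjugacy invariants of a reconstruction. These must come from the model class, the selection rule, or additional data.

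Our construction gives no bound on the drift or its derivatives, so it is consistent with identifiability under structural or quantitative assumptions. The least regularity cost of realizing a given flow remains open, as do the treatment of nonhyperbolic equilibria and the endpoint case.

## Appendix A. Proof of Theorem 3.3

Section A.1 collects the tools, and Sections A.2–A.5 carry out the four stages of Section 3.3.

### A.1 Preliminaries

Normalize $\mu(M)=1$ and put $m=\int f\mu$. The flows of $Y$ and $b$ define two collars of $\partial M$. By uniqueness of collars [17], some diffeomorphism of $M$ carries one to the other near $\partial M$. We may therefore assume that **$Y=b$ near $\partial M$**.

Extend $Y$ to a closed manifold containing $M$, so that $Y^t$ is defined for all $t$. Then $Y^t(M)\subset M^\circ$ for $t>0$. By an orbit we mean its part in $M$.

For a bounded Borel function $u$ on $M$, let
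$$\|u\|_*=\sup_{x\in M,\ 0\le T\le1}\Big|\int_0^Tu(Y^tx)\,\mathrm dt\Big|.$$
Then $\|u\|_*\le\|u\|_\infty$ and $\|Yh\|_*\le2\|h\|_\infty$.

A compact set $\Gamma$ is *thin* if every orbit meets it in a null set of times. If $\Gamma$ is thin and $\Gamma_\ell$ is its $\ell$-neighborhood, then
$$\|\mathbf 1_{\Gamma_\ell}\|_*\to0\quad\text{as }\ell\to0. \tag{A.1}$$
Indeed, the continuous functions $x\mapsto\int_0^1\big(2-\operatorname{dist}(Y^tx,\Gamma)/\ell\big)^+\mathrm dt$ decrease to zero, and Dini's theorem applies.

A *ball* is a smoothly embedded closed $d$-ball. Embeddings of compact sets, and identities between forms involving them, are understood on a neighborhood. We use two classical results on a connected oriented manifold without boundary.

**Moser's theorem [14].** If $\omega_0,\omega_1$ are volume forms and $\omega_1-\omega_0$ has compact support and integral zero, then $\psi^*\omega_0=\omega_1$ for a compactly supported diffeomorphism $\psi$. On an open Euclidean ball, for a smooth family of such pairs with differences supported in a fixed compact set, $\psi$ can be chosen smooth in the parameter, supported in a fixed compact set, and equal to the identity whenever $\omega_0=\omega_1$.

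**Disc theorem [16, 17].** Any two orientation-preserving embeddings of a closed $d$-ball differ by a compactly supported diffeomorphism.

We also note that near an interior point $z$ with $\mathrm df(z)\neq0$ there are coordinates in which
$$z=(f(z),0,\dots,0),\qquad f=x_1,\qquad \mu=\mathrm dx_1\wedge\dots\wedge\mathrm dx_d. \tag{A.2}$$
To obtain them, take $f$ as the first coordinate and replace the last coordinate by a primitive of the density of $\mu$ in that variable.

**Lemma A.1 (Placing balls).** Let $\omega$ be a volume form on $M$, and let $P\subset M^\circ$ be a finite disjoint union of balls.

(a) If $O\subset M^\circ$ is open and connected and $\omega(P)<\mu(O)$, then there is an embedding $\iota:P\to O$ with $\iota^*\mu=\omega$.

(b) Suppose that $\omega(M)=1$ and $\omega=\mu$ near $\partial M$. Then every embedding $\iota:P\to M^\circ$ with $\iota^*\mu=\omega$ extends to a diffeomorphism $\phi$ of $M$ that is the identity near $\partial M$ and satisfies $\phi^*\mu=\omega$.

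*Proof.* (a) Take any orientation-preserving embedding $\iota_0:P\to O$. Since $\omega(P)<\mu(O)$, there is a volume form on $O$ of total mass $\mu(O)$ that equals $\iota_{0*}\omega$ near $\iota_0(P)$ and equals $\mu$ off a compact set. Apply Moser's theorem in $O$.

(b) Since $d\ge2$, the complement of finitely many disjoint balls is connected. Apply the disc theorem to slightly enlarged balls, one at a time, each in the complement of those already placed. This gives a diffeomorphism $\phi_1$ equal to $\iota$ near $P$ and to the identity near $\partial M$. The form $\phi_1^*\mu-\omega$ has integral zero and compact support in $M^\circ\setminus P$. Apply Moser's theorem there. ∎

### A.2 Admissible volume forms

The hypotheses imply that $f$ is nonconstant, so $\min f<m<\max f$. Fix an interval $G=(g_-,g_+)$ that contains $I(Y)$ and $m$ and whose closure lies in $(\min f,\max f)$. Put
$$E_+=\{f>g_+\},\qquad E_-=\{f<g_-\},\qquad \nu_\pm=\frac{\mu|_{E_\pm}}{\mu(E_\pm)},$$
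$$m_\pm=\int f\,\mathrm d\nu_\pm,\qquad \delta=\min_\pm|m_\pm-m|\,\mu(E_\pm)>0.$$

We call a volume form $\omega$ *admissible* if $\omega(M)=1$, if $\omega=\mu$ at the points of $\partial M$, and if $g=\operatorname{div}_\omega Y$ satisfies
$$g(M)\subset G,\qquad \int|g-m|\,\omega<\delta. \tag{A.3}$$
For such a form, Stokes' theorem gives $\int g\omega=m$.

Condition (A.3) is preserved by $\omega\mapsto e^h\omega$ when $\|h\|_\infty+\|Yh\|_\infty$ is small. In particular, a sufficiently small error in the total mass can be removed by a factor $e^{c\chi}$, where $c$ is small and $\chi\ge0$ is a fixed bump function in $M^\circ$. We call this *renormalizing*. We always place $\chi$ away from the sets being worked on.

**Lemma A.2.** An admissible form exists.

*Proof.* Let $\gamma=\operatorname{div}_\mu Y$. For large $T_0$, the average $g_0=T_0^{-1}\int_0^{T_0}\gamma\circ Y^t\,\mathrm dt$ takes values in $G$. Otherwise, a weak limit of empirical measures would be an invariant measure whose $\gamma$-integral lies outside $G$. Moreover,
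$$g_0-\gamma=Yh,\qquad h=\int_0^{T_0}(1-t/T_0)\,\gamma\circ Y^t\,\mathrm dt.$$
Thus $g_0=\operatorname{div}_{\omega_0}Y$, where $\omega_0$ is the multiple of $e^h\mu$ of mass one.

*The case $\partial M=\emptyset$.* Here $m=0$. Take $\omega=T^{-1}\int_0^T(Y^t)^*\omega_0\,\mathrm dt$. Its divergence $g$ is pointwise a weighted mean of values of $g_0$. Also $g\omega=T^{-1}\big((Y^T)^*\omega_0-\omega_0\big)$, so $\int|g|\omega\le2/T$. Hence $\omega$ is admissible for large $T$.

*The case $\partial M\ne\emptyset$.* Choose $\eta>0$ such that $m$ and all values of $g_0$ lie in $[g_-+3\eta,\,g_+-3\eta]$. The flow identifies $[0,\infty)\times\partial M$ with an open subset of $M$. Write $\mu=\mathrm dt\wedge\sigma$ at $t=0$. By Stokes' theorem, $\sigma$ has mass $-m>0$.

Let $\beta(t)$ be smooth and nonincreasing, equal to $m$ for $t\le T$ and to $g_-+2\eta$ for $t\ge T+1$. Set
$$\omega_1=\exp\Big(\int_0^t\beta\Big)\,\mathrm dt\wedge\sigma .$$
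For $t\geq T+1$ we have $\partial_t\log(\omega_1/\omega_0)=\beta-g_0\le-\eta$, so $\omega_1/\omega_0\to0$ uniformly as $t\to\infty$. We can therefore choose a cutoff $\xi(t)\in[0,1]$, equal to one on $[0,T]$ and to zero for large $t$, with $|\xi'|\,\omega_1\le\eta T^{-1}\omega_0$.

Put $\omega=\xi\omega_1+T^{-1}\omega_0$. Then
$$g\omega=\beta\,\xi\omega_1+g_0\,T^{-1}\omega_0+\xi'\omega_1,$$
so $g$ takes values in $[g_-+\eta,\,g_+-\eta]$. Furthermore, $\omega_1\{t\le T\}=1-e^{mT}$ and $\omega_1\{t\ge T\}\le e^{mT}$. As $T\to\infty$, it follows that $\omega(M)\to1$ and $\int|g-m|\omega\to0$. Also $\omega/\mu\to1$ in $C^\infty(\partial M)$. Multiply $\omega$ by a factor tending to one in $C^1(M)$ to obtain equality with $\mu$ on $\partial M$, and renormalize. ∎

### A.3 Exact solutions near the equilibria and on the gates

Let $B$ be the closed unit ball of $\mathbb R^{d-1}$. A *gate* for $\omega$ is a compact set $C\subset M^\circ$ with positively oriented coordinates $(r,y)\in J\times B$ in which
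$$Y=\kappa(y)\,\partial_r,\qquad \operatorname{div}_\omega Y=r .$$
Here $J$ is a compact interval not containing $0$, and $\kappa>0$ is smooth and *nonconstant*.

**Lemma A.3.** There exist an admissible form $\omega$ with divergence $g=\operatorname{div}_\omega Y$, a finite disjoint union of balls $F\subset M^\circ$, and an embedding $\iota:F\to M^\circ$, such that:

(a) $\iota^*\mu=\omega$ and $f\circ\iota=g$;

(b) $\partial F$ is thin, and all equilibria lie in the interior of $F$;

(c) $F$ contains finitely many disjoint gates $C_j$, and every nonconstant orbit meets the interior of one of them.

*Proof.* **Step 1: the equilibria.** Start with the form from Lemma A.2. There are finitely many equilibria. At an equilibrium $p$ with linearization $A$ we have $\mathrm d(Yh)(p)=\mathrm dh(p)\circ A$, and $A$ is invertible. After multiplying $\omega$ by a factor $C^1$-close to one and renormalizing, we may thus assume that $\mathrm dg(p)\ne0$ for every $p$.

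By hypothesis there are regular interior points $z_p$ of $f$ with $f(z_p)=g(p)$. Since $d\ge2$, they can be chosen distinct. Identify the coordinates (A.2) for $(g,\omega)$ at $p$ with those for $(f,\mu)$ at $z_p$. This defines $\iota$ on a union $Z$ of small round balls about the equilibria, and (a) holds there.

By the Hartman–Grobman theorem, $Z$ contains no nonconstant orbit if the radii are small. Its boundary is then also thin. Indeed, for a unit vector $x$, the function $|e^{tA}x|^2$ is analytic and nonconstant, so it has a nonzero derivative of some positive order at $t=0$. In coordinates centered at $p$, the rescaled fields $Y(Rx)/R$ converge smoothly to $Ax$ as $R\to0$. By compactness, for small $R$, all orbits have finite-order contact with the sphere of radius $R$. They therefore meet it at isolated times.

**Step 2: disjoint sections.** We use a standard device; compare [18]. Every nonconstant orbit meets $M^\circ\setminus Z$. By compactness of $M\setminus\operatorname{int}Z$, finitely many compact transversal discs in $M^\circ\setminus Z$ meet all such orbits.

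We replace these discs one at a time by disjoint ones. Let $S$ be the next disc, and work in a flow box over a slightly larger disc. For each $y\in S$, choose a small time $t_y$ such that $Y^{t_y}y$ lies on none of the discs already constructed. A small disc about this point, within the time slice $t=t_y$, also misses them. Finitely many of these small discs have open inner thirds whose projections cover $S$. Perturb their times to make them distinct.

We obtain disjoint transversal discs $S_j:3B\to M^\circ\setminus Z$, of arbitrarily small diameter, such that every nonconstant orbit meets some $S_j(\operatorname{int}B)$.

**Step 3: the gates.** The function $g$ is nearly constant on each small disc. By Sard's theorem, choose distinct nonzero regular values $c_j\in G$ of $f$ close to these constants. Choose interior points $z_j\notin\iota(Z)$ with $f(z_j)=c_j$. This is possible because, near each ball of $\iota(Z)$, the level sets of $f$ are coordinate hyperplanes and so extend outside the ball. Take disjoint charts (A.2) about the $z_j$ that miss $\iota(Z)$.

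Fix $j$ and drop it from the notation. Use the coordinates $(t,y)\mapsto Y^tS(y)$, reflecting $y$ if necessary to make them positively oriented. Write $\omega=\varpi(y)\,\mathrm dt\wedge\mathrm dy$ at $t=0$. For a positive nonconstant function $\kappa$ on $3B$, nonconstant already on $B$, define
$$n_0(r,y)=\frac{\varpi(y)}{\kappa(y)}\exp\frac{r^2-c^2}{2\kappa(y)},$$
$$\iota(r,y)=\Big(r,\ \eta y_1,\dots,\eta y_{d-2},\ \eta^{2-d}\int_0^{y_{d-1}}n_0(r,y_1,\dots,y_{d-2},y')\,\mathrm dy'\Big).$$
The map $\iota$ is injective and has Jacobian $n_0$. Choose $\eta$ small, and then $\kappa$ uniformly large, so that $\iota$ maps $\{c\}\times2B$ into the chart about $z_j$.

Let $\xi$ be a fixed cutoff with values in $[0,1]$, equal to one near $[-1,1]\times2B$ and supported in the interior of $[-2,2]\times3B$. Replace $\omega$ by $e^h\omega$, where
$$h(t,y)=\xi(t/\ell,y)\int_0^t\big(c+\kappa(y)t'-g(t',y)\big)\,\mathrm dt'.$$
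As $\ell\to0$, we have $\|h\|_\infty\to0$ and
$$\limsup\|Yh\|_\infty\le(1+2\|\partial_1\xi\|_\infty)\,\sup_{S(3B)}|c-g|.$$
The right side can be made as small as we wish by the choice of the discs and the $c_j$. So for small $\ell$, after making this change at every disc and renormalizing, $\omega$ is still admissible.

Near the ellipsoid $F_j=\{t^2/\ell^2+|y|^2/4\le1\}$, the new divergence is $r:=c+\kappa(y)t$. There $Y=\kappa\partial_r$ and $\omega=n_0\,\mathrm dr\wedge\mathrm dy$. For small $\ell$, the map $\iota$ sends $F_j$ into its chart and satisfies (a). The boundary of $F_j$ is thin, since a line meets it at most twice. A short interval $J$ about $c$ gives a gate $J\times B\subset F_j$. Take $F=Z\cup\bigcup_jF_j$. ∎

From now on, $\omega$, $g$, $F$, $\iota$ and the gates are fixed.

### A.4 Approximation along every orbit

**Lemma A.4.** There is a constant $L$ with the following property. For every $\varepsilon>0$ there is a diffeomorphism $\phi$, equal to the identity near $\partial M$, such that
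$$\omega'=\phi^*\mu\qquad\text{and}\qquad u=f\circ\phi-\operatorname{div}_{\omega'}Y$$
satisfy:

(a) $\omega'=\omega$ and $u=0$ on $F$;

(b) $\frac12\omega\le\omega'\le2\omega$ and $|\operatorname{div}_{\omega'}Y|\le L$;

(c) $u=0$ near $\partial M$, $\int u\,\omega'=0$, and $\|u\|_*\le\varepsilon$.

*Proof.* Put $W=M^\circ\setminus F$ and $W'=M^\circ\setminus\iota(F)$. Admissibility and Lemma A.3(a) give
$$\omega(W)=\mu(W'),\qquad\int_Wg\,\omega=\int_{W'}f\,\mu. \tag{A.4}$$

**Step 1: $g$ as an average of values of $f$.** Define
$$\alpha_+=\frac{(g-m)^+}{m_+-m},\qquad\alpha_-=\frac{(m-g)^+}{m-m_-},\qquad\alpha_0=1-\alpha_+-\alpha_- .$$
Then $\alpha_0>0$ and $g=\alpha_+m_++\alpha_-m_-+\alpha_0m$. Let $\bar\alpha_i=\int_W\alpha_i\,\omega$. By (A.3), $\bar\alpha_\pm<\mu(E_\pm)$. The sets $E_\pm$ miss $\iota(F)$, because $f$ takes values in $G$ there. Hence
$$\nu_0=\big(\mu|_{W'}-\bar\alpha_+\nu_+-\bar\alpha_-\nu_-\big)/\bar\alpha_0$$
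has a positive density on $W'$. By (A.4), it is a probability measure and $\int f\,\mathrm d\nu_0=m$.

Triangulate $\overline{W'}$ finely, and let $O_k$ be the open $d$-simplices. We may assume that $|f-f_k|\le\varepsilon/4$ on $O_k$, where $f_k$ is a value of $f$. The continuous functions
$$\pi_k=\sum_{i\in\{+,-,0\}}\alpha_i\,\nu_i(O_k)$$
are positive and satisfy
$$\sum_k\pi_k=1,\qquad\int_W\pi_k\,\omega=\mu(O_k),\qquad\Big|\sum_kf_k\pi_k-g\Big|\le\frac\varepsilon4. \tag{A.5}$$

**Step 2: stripes with proportions $\pi_k$.** Cover $\overline W$ by finitely many open sets $V_l$, each a round ball with closure inside a flow-box chart. The set
$$\Gamma=\partial M\cup\partial F\cup\bigcup_l\partial V_l$$
is thin and has volume zero. The open sets $U_l=(W\cap V_l)\setminus\bigcup_{i<l}\overline{V_i}$ are disjoint, have their boundaries in $\Gamma$, and cover $W\setminus\Gamma$.

In the $l$th chart, take linear coordinates $x$ in which $Y=(1,\dots,1)$. Consider the closed cubes of the grid $N^{-1}\mathbb Z^d$ that lie in $U_l$. Cut each cube by hyperplanes $x_1=\text{const}$ into consecutive boxes labeled $k=1,2,\dots$, of widths $\pi_k/N$, with $\pi_k$ evaluated at the center of the cube. Shrink each box about its own center by a factor $1-\eta$. The resulting closed boxes are disjoint. Let $A_k$ be the union of those labeled $k$.

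As $N\to\infty$, Riemann sums and (A.5) give
$$\omega(A_k)\to(1-\eta)^d\mu(O_k)<\mu(O_k). \tag{A.6}$$
We claim that also
$$\limsup_{N\to\infty}\|\mathbf 1_{A_k}-\pi_k\mathbf 1_W\|_*\le d\eta. \tag{A.7}$$

To see this, divide each passage of an orbit segment through a set $U_l$ at the times when $x_1\in N^{-1}\mathbb Z$. Discard the two end pieces of the segment and all pieces within distance $C/N$ of $\Gamma$, where $C$ is a large constant depending on the charts. By (A.1), the discarded pieces have total duration $o(1)$, uniformly over segments.

Each remaining piece has duration $1/N$ and meets only cubes contained in $U_l$. On those cubes the weights vary by $o(1)$. The piece therefore spends a fraction $\pi_k+o(1)$ of its time in unshrunk boxes labeled $k$. Every coordinate moves at unit speed, so shrinking removes a fraction of at most $\eta+o(1)$ per coordinate. This proves (A.7).

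Choose $\eta$ small, and then $N$ large, so that $\omega(A_k)<\mu(O_k)$ for all $k$ and
$$2\|f\|_\infty\sum_k\|\mathbf 1_{A_k}-\pi_k\mathbf 1_W\|_*\le\varepsilon/4. \tag{A.8}$$
Enclose the boxes in slightly larger disjoint balls in $W$, keeping the strict volume inequalities. By Lemma A.1(a), the balls labeled $k$ embed in $O_k$ with volume preserved.

**Step 3: the diffeomorphism.** Let $t$ be the flow coordinate on a collar of $\partial M$, and let $\xi$ be a fixed cutoff equal to one near $0$. Multiply $\omega$ by
$$\exp\big(\xi(t/\ell)\log(\mu/\omega)\big)$$
and renormalize away from all the balls. Call the result $\omega'=e^{h_0}\omega$.

Since $\log(\mu/\omega)=O(t)$, we have $\|h_0\|_\infty\to0$ as $\ell\to0$, while $\limsup\|Yh_0\|_\infty$ is bounded independently of $\varepsilon$. For small $\ell$, therefore, (b) holds and $\|h_0\|_\infty\le\varepsilon/8$. Moreover, $\omega'=\mu$ near $\partial M$, and $\omega'=\omega$ near $F$ and near all the balls.

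Lemma A.1(b) gives a diffeomorphism $\phi$ with $\phi^*\mu=\omega'$ that extends $\iota$, maps $A_k$ into $O_k$, and is the identity near $\partial M$. This proves (a). Since $Y=b$ near $\partial M$, the function $u$ vanishes there, and $\int u\omega'=m-m=0$.

Finally, with $A=\bigcup_kA_k$,
$$f\circ\phi-g=\sum_k(f\circ\phi-f_k)\mathbf 1_{A_k}+\Big(\sum_kf_k\pi_k-g\Big)\mathbf 1_W+\sum_kf_k(\mathbf 1_{A_k}-\pi_k\mathbf 1_W)+(f\circ\phi)\mathbf 1_{W\setminus A}.$$
The first two terms are each bounded by $\varepsilon/4$. Since $\mathbf 1_{W\setminus A}=\sum_k(\pi_k\mathbf 1_W-\mathbf 1_{A_k})$, inequality (A.8) bounds the sum of the last two by $\varepsilon/4$ in $\|\cdot\|_*$. As $u=f\circ\phi-g-Yh_0$, we obtain $\|u\|_*\le\varepsilon$. ∎

### A.5 Removing the residual

We measure the sup norm of a $d$-form by its density with respect to $\omega$.

**Lemma A.5 (Transport to the gates).** Let $K\subset M$ be compact and free of equilibria. There are a constant $C_K$ and a compact set $K'\subset M$ free of equilibria with the following property. Every smooth function or $d$-form $\alpha$ with compact support in $K\cap M^\circ$ can be written as
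$$\alpha=\mathcal L_Y\beta+\sum_j\alpha_j,\qquad\|\beta\|_\infty+\sum_j\|\alpha_j\|_\infty\le C_K\|\alpha\|_\infty .$$
Here $\beta$ is smooth with compact support in $K'\cap M^\circ$, and $\alpha_j$ is smooth with compact support in $\operatorname{int}C_j$. If $\alpha$ is a $d$-form with $\int\alpha=0$, then one can arrange that $\int\alpha_j=0$ for every $j$.

*Proof.* Enlarge $K$ so that it is connected. By Lemma A.3(c), it is covered by finitely many relatively open sets $V_i\subset M$, each meeting $K$, such that some $Y^{T_i}$ maps $\overline{V_i}$ into the interior of a gate. A fixed partition of unity gives $\alpha=\sum_i\alpha^i$, with $\alpha^i$ supported in $V_i\cap M^\circ$.

If $\alpha$ is a form of integral zero, we can give each $\alpha^i$ integral zero. To do so, move the masses along a spanning tree of the intersection graph of the $V_i$, using fixed bump forms in the overlaps. This changes the bounds only by a constant factor.

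Now use
$$\alpha^i=\mathcal L_Y\int_0^{T_i}Y^t_*\alpha^i\,\mathrm dt+Y^{T_i}_*\alpha^i,$$
and group the last terms according to their gates. ∎

The next lemma repairs the divergence inside a gate while prescribing the travel time of each orbit. It requires smallness only in the sup norm.

**Lemma A.6 (Correction in a gate).** For each gate $C=J\times B$ there is $\varepsilon_C>0$ with the following property. Suppose that $a\in C^\infty(C)$, $e\in C_c^\infty(\operatorname{int}C)$ and $\theta\in C_c^\infty(\operatorname{int}B)$ have sup norms at most $\varepsilon_C$, and that
$$\operatorname{div}_\omega(aY)=-e,\qquad\int_Ce\,\omega=0.$$
Then there are a smooth function $\tau>0$ and a diffeomorphism $\Psi$ of $C$, equal near $\partial C$ to $1/(1+a)$ and to the identity respectively, such that
$$\operatorname{div}_\omega\Psi_*(Y/\tau)=g,\qquad\int_J\Big(\tau-\frac1{1+a}\Big)\frac{\mathrm dr}{\kappa(y)}=\theta(y). \tag{A.9}$$

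*Proof.* Write $\omega=n_0\,\mathrm dr\wedge\mathrm dy$, and introduce the fluxes $\Phi_0=\kappa n_0$ and $\Phi_1=(1+a)\Phi_0$. They satisfy
$$\partial_r\Phi_0=rn_0,\qquad\partial_r\Phi_1=(r-e)n_0. \tag{A.10}$$
Since $\int e\omega=0$, the integral $\int_B(\Phi_1-\Phi_0)\,\mathrm dy$ equals the same constant $\Lambda$ near both ends of $J$.

**Step 1: auxiliary functions.** Choose nonzero, nonnegative $\chi_1,\chi_2\in C_c^\infty(\operatorname{int}B)$ such that all values of $\kappa$ on $\operatorname{supp}\chi_2$ are smaller than all its values on $\operatorname{supp}\chi_1$. Since $\partial_r\log\Phi_0=r/\kappa$ and $0\notin J$, the ratio
$$R(r)=\frac{\int_B\chi_2\Phi_0\,\mathrm dy}{\int_B\chi_1\Phi_0\,\mathrm dy}$$
is strictly monotone. We can therefore fix $\beta,\gamma\in C_c^\infty(\operatorname{int}J)$ with
$$\int_J\frac{\beta}{r^2}\,\mathrm dr=1,\qquad\int_J\frac{\gamma}{r^2}\,\mathrm dr=0,\qquad\int_J\frac{\gamma R}{r^2}\,\mathrm dr\ne0 .$$

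**Step 2: the new flux.** Put
$$p(y)=\theta(y)+\int_J\frac{e\,n_0}{r\,\Phi_1}\,\mathrm dr,$$
which has compact support in $\operatorname{int}B$. We seek a flux of the form
$$\Phi=\Phi_1\exp(w),\qquad w=\beta(r)p(y)+\zeta(r)\chi_1(y)+\lambda\gamma(r)\chi_2(y),$$
where the function $\zeta$ and the number $\lambda$ are to satisfy
$$\int_B\Phi\,\mathrm dy=\int_B\Phi_0\,\mathrm dy+\Lambda\quad\text{for all }r\in J, \tag{A.11}$$
$$\int_J\frac{\zeta}{r^2}\,\mathrm dr=0. \tag{A.12}$$

Let $\varepsilon$ bound the sup norms of $a$, $e$ and $\theta$. The left side of (A.11) is increasing in $\zeta(r)$, with derivative bounded below for $|\zeta(r)|\le1$. At $\zeta=0$, the two sides differ by $O(\varepsilon+|\lambda|)$. So for small $\varepsilon$ and $\lambda$, equation (A.11) has a unique solution $\zeta_\lambda(r)=O(\varepsilon+|\lambda|)$. It is smooth in $(r,\lambda)$ and vanishes near the ends of $J$.

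Differentiating (A.11) in $r$ and using (A.10) gives $\partial_r\zeta_\lambda=O(\varepsilon+|\lambda|)$. Consequently,
$$n:=\partial_r\Phi/r=n_0+O(\varepsilon+|\lambda|)$$
is positive when $\varepsilon$ and $\lambda$ are small.

Let $\zeta^0_\lambda$ be the solution for $a=e=\theta=0$. Then $\zeta^0_0=0$, and $\partial_\lambda\zeta^0_\lambda=-\gamma R$ at $\lambda=0$. Hence $\int_J\zeta^0_\lambda r^{-2}\,\mathrm dr$ has opposite signs at $\lambda=\pm\lambda_0$ for a small fixed $\lambda_0$. Moreover, $\zeta_\lambda-\zeta_\lambda^0=O(\varepsilon)$ uniformly for $|\lambda|\le\lambda_0$. For small $\varepsilon$, the intermediate value theorem therefore gives a $\lambda\in(-\lambda_0,\lambda_0)$ satisfying (A.12).

**Step 3: the travel time.** Put $\tau=\kappa n/\Phi$. Near $\partial C$ we have $\Phi=\Phi_1$ and $n=n_0$, so $\tau=1/(1+a)$ there. Integration by parts and (A.12) give $\int_J r^{-1}\partial_rw\,\mathrm dr=\int_Jr^{-2}w\,\mathrm dr=p$. Therefore
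$$\int_J\frac\tau\kappa\,\mathrm dr=\int_J\frac{\partial_r\log\Phi}{r}\,\mathrm dr=\int_J\frac{(r-e)n_0}{r\,\Phi_1}\,\mathrm dr+p=\int_J\frac{\mathrm dr}{\kappa(1+a)}+\theta .$$
This is the second identity in (A.9).

**Step 4: the volume.** Differentiating (A.11) gives $\int_Bn\,\mathrm dy=\int_Bn_0\,\mathrm dy$ for every $r$. Moser's theorem with parameter $r$ provides a diffeomorphism $\Psi(r,y)=(r,\psi_r(y))$, equal to the identity near $\partial C$, with $\Psi^*\omega=n\,\mathrm dr\wedge\mathrm dy$. Since $Y/\tau=(\Phi/n)\,\partial_r$,
$$\operatorname{div}_{\Psi^*\omega}(Y/\tau)=\partial_r\Phi/n=r.$$
The map $\Psi$ preserves $r=g$, so (2.3) gives the first identity in (A.9). ∎

We can now assemble the four stages.

*Proof of Theorem 3.3.* Take $\phi$, $\omega'$ and $u$ from Lemma A.4, with $\varepsilon$ to be chosen small. All implied constants below are independent of $\varepsilon$.

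**Step 1: changing the speed.** Extend $u$ by zero outside $M$, and put
$$h=\int_0^1(1-t)\,u\circ Y^{-t}\,\mathrm dt,\qquad\bar u=\int_0^1u\circ Y^{-t}\,\mathrm dt.$$
Then $u=Yh+\bar u$, and $|h|,|\bar u|\le\|u\|_*\le\varepsilon$. Both functions have compact support in $K\cap M^\circ$, where
$$K=\bigcup_{0\le t\le1}Y^t(M\setminus\operatorname{int}F)$$
is a fixed compact set free of equilibria. The form
$$u\omega'-\mathcal L_Y(h\omega')=\big(\bar u-h\operatorname{div}_{\omega'}Y\big)\,\omega'$$
has integral zero and sup norm $O(\varepsilon)$. Applying Lemma A.5 to it, we obtain
$$u=\operatorname{div}_{\omega'}(aY)+\sum_je_j. \tag{A.13}$$
Here $a$ and the $e_j$ are $O(\varepsilon)$, with $e_j\in C_c^\infty(\operatorname{int}C_j)$ and $\int e_j\omega=0$. The function $a$ vanishes near $\partial M$ and is supported in a fixed compact set free of equilibria.

A second application of Lemma A.5 gives
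$$\frac1{1+a}-1=Yk+\sum_j\tau_j,$$
where $k\in C_c^\infty(M^\circ)$, and $\tau_j\in C_c^\infty(\operatorname{int}C_j)$ is $O(\varepsilon)$.

**Step 2: correcting in the gates.** On $C_j$ we have $u=0$ and $\omega'=\omega$, so (A.13) gives $\operatorname{div}_\omega(aY)=-e_j$. For small $\varepsilon$, Lemma A.6 applies in every gate with
$$\theta_j=-\int_J\tau_j\,\frac{\mathrm dr}{\kappa}.$$
Extend the resulting $\tau$ by $1/(1+a)$, and $\Psi$ by the identity, outside the gates. Then
$$\operatorname{div}_{\omega'}\Psi_*(Y/\tau)=\operatorname{div}_{\omega'}Y+u=f\circ\phi\quad\text{on }M. \tag{A.14}$$
Outside the gates this follows from (A.13), and inside them from (A.9).

**Step 3: the time change is a conjugacy.** The function $\tau-1-Yk$ is supported in the interiors of the gates. By (A.9) and the choice of $\theta_j$, its integral along every line $J\times\{y\}$ is zero. It is therefore the derivative along $Y$ of a smooth function supported in the gates. Thus $\tau=1+Y\tilde k$ for some $\tilde k\in C_c^\infty(M^\circ)$.

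Define $H(x)=Y^{\tilde k(x)}(x)$. Its differential is the differential of the flow composed with $\mathrm{Id}+Y\otimes\mathrm d\tilde k$, and the latter has determinant $\tau>0$. On each nonconstant orbit of the extended flow, $H$ acts by $t\mapsto t+\tilde k(Y^tx)$. This is an increasing bijection of $\mathbb R$ that commutes with translation by any period. Also, $H$ fixes the equilibria, a neighborhood of $\partial M$, and everything outside $M$. Hence $H$ is a diffeomorphism of $M$. Since $\mathrm dH(Y)=\tau\,Y\circ H$, we have $H_*(Y/\tau)=Y$.

Set
$$v=(\phi\circ\Psi\circ H^{-1})_*Y .$$
By (A.14) and (2.3), $\operatorname{div}_\mu v=f$. All three maps are the identity near $\partial M$, so $v=b$ there. ∎
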